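# Nonnegative boundary control of the heat equation: optimality without a slackness condition

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We consider the nonnegative $L^2$ Dirichlet boundary control which steers the heat equation exactly to a given target and is nearest to a given reference control. The domain is bounded and connected with $C^\infty$ boundary, and the data are assumed only to be feasible. We show that all admissible controls stop at the same time $\tau$, which is given by an explicit formula in the data. Using a known observability inequality for measurable sets, we then show that an admissible control is optimal if and only if, before $\tau$, it is the positive part of the reference control plus the flux of an adjoint state satisfying a transversality condition at $\tau$. Examples show that one cannot omit the stopping time, the possibility of blowup of the adjoint state, or (already on an interval) the transversality condition. In particular, the representation whose necessity was left open by Seidman can fail in every such domain.

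## 1 INTRODUCTION

Our subject is the characterization of optimal controls under a unilateral constraint together with an exact terminal condition. The usual multiplier theorems do not apply, since the constraint set has no interior and the terminal condition has infinite codimension.

Let $\Omega\subset\mathbb R^m$ be bounded and connected with $C^\infty$ boundary $\Gamma$. Put $\Sigma_t=(0,t)\times\Gamma$ and $\Sigma=\Sigma_T$, and consider

$$u_t=\Delta u\ \text{ on }(0,T)\times\Omega,\qquad u=\varphi\ \text{ on }\Sigma,\qquad u(0)=\omega_0\in L^2(\Omega).\tag{1.1}$$

In $\mathcal H=L^2(\Sigma)$, let $\mathcal C$ be the cone of nonnegative controls and $\mathcal S$ the set of controls giving $u(T)=\omega_T$. When nonempty, $\mathcal S$ is a translate of the closed subspace $\mathcal N$ of controls steering $0$ to $0$. The controls in $\mathcal S\cap\mathcal C$ are called *admissible*. Given a reference control $\hat\omega\in\mathcal H$, the *optimal* control is

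$$\bar\gamma=\mathbf P(\hat\omega;\mathcal S\cap\mathcal C),\tag{1.2}$$

where $\mathbf P$ is the nearest point projection. We write $f_\pm=\max\{\pm f,0\}$, so that $\mathbf P(f;\mathcal C)=f_+$.

For a closed convex set $\mathcal C$ in any Hilbert space, Seidman [13, Theorem 4.1] showed that $\bar\gamma\in\mathbf P(\hat\omega+\mathcal N^\perp;\mathcal C)$ if $\mathcal S$ meets the interior of $\mathcal C$. Without this slackness condition he obtained

$$\{\bar\gamma\}\subset\mathcal S\cap\overline{\mathbf P(\hat\omega+\mathcal N^\perp;\mathcal C)}.\tag{1.3}$$

The slackness condition never holds for (1.1), which was his motivating problem. He left open whether the minimum-energy control ($\hat\omega=0$) is nevertheless always the positive part of an element of $\mathcal N^\perp$. He also asked for weaker conditions giving equality in (1.3).

We give a necessary and sufficient condition for (1.2) which needs only feasibility. Let $(\lambda_j,e_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$, and let $(\cdot,\cdot)$ be the pairing on $\Omega$. By an *adjoint state on* $[0,\tau)$ we mean a function $w\in C^\infty([0,\tau)\times\bar\Omega)$ which vanishes on $\Gamma$ and satisfies $-w_t=\Delta w$. Leaving aside the trivial case $\omega_T=e^{T\Delta}\omega_0$, we show that every admissible control stops exactly at the time

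$$\tau=T+\limsup_{j\to\infty}\lambda_j^{-1}\log\big|(\omega_T-e^{T\Delta}\omega_0,e_j)\big|.\tag{1.4}$$

We then show that an admissible $\bar\gamma$, with state $\bar u$, is optimal if and only if there is an adjoint state $w$ on $[0,\tau)$ such that

$$\bar\gamma=\mathbf 1_{\Sigma_\tau}\,(\hat\omega+\partial_nw)_+,\tag{1.5}$$

$$\lim_{t\uparrow\tau}\big(\bar u(t)-u(t),w(t)\big)\ge0\quad\text{for the state $u$ of every admissible control.}\tag{1.6}$$

The closure in (1.3) turns out to consist exactly of the elements of $\mathcal H$ of the form (1.5) with $0\le\tau\le T$. These assertions make up Theorem 4.1. The examples after it answer Seidman's first question in the negative, and show that (1.3) can be strict for the heat equation on an interval.

The closest results we know concern finitely many linear constraints. There, Micchelli, Smith, Swetits and Ward [9] represent the solution as a positive part restricted to a suitable set. This was developed by Chui, Deutsch and Ward [3], by Lewis [5], and by Deutsch, Li and Ward [4], who replace $\mathcal C$ by one of its faces and determine when this is unnecessary. In our problem (1.4) supplies such a face, but the multiplier may still fail to lie in $\mathcal H$. In infinite dimensions, Pouchol, Trélat and Zhang [12] treat conic constraints by duality; their formula for an exact control is conditional on attainment in the dual problem. The finite codimensionality hypothesis of general maximum principles fails for the heat equation with a point target; see [7]. Controllability and waiting times for nonnegative boundary controls are studied in [8], [11].

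One tool comes from work on the bang-bang principle, where Mizel and Seidman [10] used controllability from measurable sets. We use the dual observability inequality, due to Apraiz, Escauriaza, Wang and Zhang [1] for analytic boundaries and to Chen, Liu and Liu [2] for smooth ones. Formula (1.4) is independent of that inequality. It is an analogue of Landau's theorem on the Laplace transform of a positive measure (see [15]), and we prove it first.

## 2 EXAMPLE: THE HEAT EQUATION

For $\varphi\in\mathcal H$, the solution of (1.1) is defined by transposition and lies in $L^2((0,T)\times\Omega)\cap C([0,T];H^{-1}(\Omega))$; see [6]. Accordingly we allow $\omega_T\in H^{-1}(\Omega)$. For an adjoint state $w$ which is smooth up to time $t$, Green's formula reads

$$(u(t),w(t))-(\omega_0,w(0))=-\int_{\Sigma_t}\varphi\,\partial_nw.\tag{2.7}$$

Taking $w=e^{\lambda_jt}e_j$, we see that $\varphi\in\mathcal N$ exactly when all the moments

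$$a_j(\varphi):=-\int_\Sigma\varphi\,e^{\lambda_jt}\,\partial_ne_j$$

vanish. Thus $\mathcal N^\perp$ is the closed span of the functions $e^{\lambda_jt}\partial_ne_j$.

The *stopping time* $\tau(\varphi)$ is the least $t\in[0,T]$ such that $\varphi=0$ a.e. outside $\Sigma_t$. For controls of variable sign it is not determined by the moments, because of null controllability. To show that it is determined for nonnegative controls, we need a boundary layer estimate, obtained by the usual WKB construction. The letter $c$ denotes positive constants which may change from line to line.

**Lemma 2.1** *Let $R_z=(-\Delta-z)^{-1}1$, with Dirichlet conditions. There are $K,c>0$ and an integer $p\ge1$ such that $\|R_z\|_{C^1(\bar\Omega)}\le c|z|^p$ whenever $\operatorname{Im}z\ge1$. If in addition $k=\sqrt z$, taken in the first quadrant, satisfies $\operatorname{Im}k\ge K\log|k|$, then*

$$|k\,\partial_nR_z+i|\le c/|k|\quad\text{on }\Gamma.$$

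PROOF: If $\rho=(-\Delta-z)^{-1}f$ with $\operatorname{Im}z\ge1$, then $\|\rho\|_{L^2}\le\|f\|_{L^2}$ by selfadjointness. Apply the $W^{2,q}$ estimates and the Sobolev embedding to $-\Delta\rho=z\rho+f$ finitely many times. This gives

$$\|\rho\|_{C^1(\bar\Omega)}\le c|z|^p\|f\|_{L^\infty},\tag{2.8}$$

which contains the first assertion.

Let $d$ be the distance to $\Gamma$, which is smooth on a collar $\{d\le3d_0\}$. On this collar put $b_{-1}=0$ and solve, along the normals,

$$(2\partial_d+\Delta d)\,b_l=-\Delta b_{l-1},\qquad b_0|_\Gamma=1,\qquad b_l|_\Gamma=0\quad(1\le l\le2p).$$

Take a smooth cutoff $\theta$, equal to $1$ for $d\le d_0$ and to $0$ for $d\ge2d_0$, and set $y=\theta e^{ikd}\sum_{l=0}^{2p}(ik)^{-l}b_l$. Since

$$(\Delta+k^2)(e^{ikd}b)=e^{ikd}\big[ik(2\partial_d+\Delta d)b+\Delta b\big],$$

the sum telescopes. With $K=(2p+1)/d_0$ we obtain

$$\|(\Delta+z)y\|_{L^\infty}\le c\big(|k|^{-2p}+|k|e^{-d_0\operatorname{Im}k}\big)\le c|z|^{-p}.$$

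The function $\rho=1+zR_z-y$ vanishes on $\Gamma$ and satisfies $(-\Delta-z)\rho=(\Delta+z)y$. By (2.8) it is bounded in $C^1$. Hence $k^2\partial_nR_z=\partial_ny+O(1)=-ik+O(1)$. □

**Theorem 2.2** *If $0\ne\varphi\in\mathcal C$, then $\ \limsup_{j\to\infty}\lambda_j^{-1}\log|a_j(\varphi)|=\tau(\varphi)$.*

PROOF: Write $\tau=\tau(\varphi)>0$. Extend $\varphi$ by zero to all later times, and let $u$ be its state with $\omega_0=0$. Then

$$u_j:=(u(\tau),e_j)=e^{-\lambda_j\tau}a_j(\varphi).$$

Since $\|\partial_ne_j\|_{L^2(\Gamma)}\le c\lambda_j$, the upper limit is at most $\tau$. Suppose it is smaller, so that $|u_j|\le ce^{-2\delta\lambda_j}$ for some $\delta>0$. Decreasing $\delta$, we may assume that $\delta<\tau$ and $\varphi\not\equiv0$ on $\Sigma_{\tau-\delta}$. Then $g=\sum u_je^{\delta\lambda_j}e_j$ is in $L^2(\Omega)$, and

$$v(t):=u(t)-\mathbf 1_{\{t>\tau-\delta\}}\,e^{(t-\tau+\delta)\Delta}g$$

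vanishes for $t\ge\tau$.

*Step 1: Laplace transforms.* Introduce the entire functions of exponential type

$$F(z)=\int_0^\tau e^{z(t-\tau)}\varphi(t,\cdot)\,dt,\qquad Z(z)=\int_\Gamma F(z),\qquad G(z)=\int_0^\tau e^{z(t-\tau)}(v(t),1)\,dt.$$

Write $x=\operatorname{Re}z$. Positivity of $\varphi$ gives

$$|Z(z)|\le\|F(z)\|_{L^1(\Gamma)}\le Z(x).$$

It also shows that $h:=\log Z$ is smooth and convex on $\mathbb R$, with $-\tau\le h'\le0$. Since $\varphi$ has mass after time $\tau-\delta/2$, we have $Z(x)\ge ce^{-\delta x/2}$ for $x\ge0$. Since it has mass before time $\tau-\delta$, we have $Z(x)\ge ce^{-\delta x}$ for $x\le0$.

For $x<0$, we may transform the two terms of $v$ separately on $(0,\infty)$. By (2.7) and Fubini's theorem,

$$\int_0^\infty e^{z(t-\tau)}(v(t),e_j)\,dt=\frac{-\int_\Gamma F(z)\,\partial_ne_j-e^{-\delta z}(g,e_j)}{\lambda_j-z}.$$

Multiply by $(1,e_j)$ and sum. The eigenfunction expansion of $R_z$ converges in $H^2(\Omega)$, so

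$$G(z)=-\int_\Gamma F(z)\,\partial_nR_z-e^{-\delta z}\int_\Omega gR_z.\tag{2.9}$$

By analytic continuation, (2.9) holds for all $z\notin\{\lambda_j\}$.

*Step 2: a function which is small off the real axis.* Set

$$\Phi(z)=zG(z)^2+Z(z)^2.$$

As $G$ is real on $\mathbb R$, we have $\Phi(x)\ge Z(x)^2$ for $x>0$.

Let $L$ be large and put $H=6K\sqrt L\log L$. If $z=x+iH$ with $L\le x\le4L$, then $\sqrt L\le|k|\le3\sqrt L$, and

$$\operatorname{Im}k=\frac{H}{2\operatorname{Re}k}\ge K\log L\ge K\log|k|.$$

Lemma 2.1, (2.9) and the lower bound for $Z$ give $|kG(z)-iZ(z)|\le cL^{-1/2}Z(x)$. Now $\Phi=(kG-iZ)(kG+iZ)$, so we have the first of the bounds

$$|\Phi(x\pm iH)|\le\begin{cases}cL^{-1/2}Z(x)^2,&L\le x\le4L,\\ c(H+|x|)^{2p+1}Z(x)^2,&x\in\mathbb R.\end{cases}\tag{2.10}$$

The second follows from (2.9), the $C^1$ bound of the lemma, and $e^{-\delta x}\le cZ(x)$. The lower sign follows by conjugation. The constants do not depend on $L$.

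*Step 3: convexity.* The subharmonic function $\log|\Phi|$ is at most $c(1+|z|)$. It is therefore dominated in the strip $|\operatorname{Im}z|<H$ by its Poisson integral. For $x>0$ this gives

$$2h(x)\le\int_{\mathbb R}\log|\Phi(x+Hs+iH)|\,q(s)\,ds,\qquad q(s)=\frac1{2\cosh(\pi s/2)},\qquad\int_{\mathbb R} q=1.$$

Take $2L\le x\le3L$, subtract $2h(x)$, and insert (2.10). The part of the resulting bound with $|s|>L/H$ tends to zero uniformly as $L\to\infty$, because $h$ is Lipschitz and $q$ decays exponentially. Hence, for large $L$,

$$\int_0^{L/H}\big[h(x+Hs)+h(x-Hs)-2h(x)\big]q(s)\,ds\ge\tfrac18\log L.\tag{2.11}$$

For $0\le b\le L$ we have $h(x+b)+h(x-b)-2h(x)=\int_{-b}^b(b-|\sigma|)h''(x+\sigma)\,d\sigma$. As $h''\ge0$, the integral of this over $2L\le x\le3L$ is at most $b^2[h'(4L)-h'(L)]$. Integrating (2.11) in $x$ therefore yields

$$h'(4L)-h'(L)\ge\frac{cL\log L}{H^2}\ge\frac{c}{\log L}.$$

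Sum over $L=4^l$ for all large $l$. The right sides have a divergent sum, whereas $h'$ is bounded. This is a contradiction. □

**Corollary 2.3** *Let $\gamma,\gamma'\in\mathcal C$ with $\gamma-\gamma'\in\mathcal N$. Then $\tau(\gamma)=\tau(\gamma')$, and their states, started from the same $\omega_0$, agree from that time on.*

PROOF: The two controls have the same moments. By Theorem 2.2, either both vanish or they have the same positive stopping time. The statement about the states follows from (2.7) with $w=e^{\lambda_jt}e_j$. □

Theorem 2.2 also shows that no nonzero $\omega_0\in L^2(\Omega)$, whatever its sign, can be steered to $0$ by a nonnegative control. Such a control would be nonzero and would have the bounded moments $-(\omega_0,e_j)$.

## 3 GEOMETRIC ANALYSIS

No differential equation is involved in this section. At first $\mathcal H$ is any Hilbert space, $\mathcal C$ is closed and convex, and $\mathcal S$ is a translate of a closed subspace $\mathcal N$. We begin by adding to (1.3) a complementarity condition which makes it a characterization. Sequential multiplier rules of this kind are known; see Thibault [14]. We include a short proof by penalization.

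**Theorem 3.1** *A point $\bar\gamma\in\mathcal S\cap\mathcal C$ equals $\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)$ if and only if there are $\mu_l\in\mathcal N^\perp$ with*

$$\gamma_l:=\mathbf P(\hat\omega+\mu_l;\mathcal C)\to\bar\gamma,\qquad\langle\mu_l,\gamma-\gamma_l\rangle\to0\quad(\gamma\in\mathcal S).\tag{3.12}$$

PROOF: Given (3.12) and $\gamma\in\mathcal S\cap\mathcal C$, pass to the limit in $\langle\gamma_l-\hat\omega-\mu_l,\gamma-\gamma_l\rangle\ge0$. This gives $\langle\bar\gamma-\hat\omega,\gamma-\bar\gamma\rangle\ge0$, the variational inequality characterizing the nearest point.

Conversely, let $\bar\gamma$ be the nearest point, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. Let $\gamma_l$ minimize $\|\gamma-\hat\omega\|^2+l\|\Pi(\gamma-\bar\gamma)\|^2$ over $\mathcal C$. Its variational inequality says that $\gamma_l=\mathbf P(\hat\omega+\mu_l;\mathcal C)$ with $\mu_l=l\,\Pi(\bar\gamma-\gamma_l)$. Moreover

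$$\|\gamma_l-\hat\omega\|^2+l\|\Pi(\gamma_l-\bar\gamma)\|^2\le\|\bar\gamma-\hat\omega\|^2.$$

Thus $(\gamma_l)$ is bounded, and each weak cluster point lies in $\mathcal S\cap\mathcal C$ and is at least as near to $\hat\omega$ as $\bar\gamma$ is. Hence $\gamma_l\rightharpoonup\bar\gamma$. The same inequality then gives strong convergence and $l\|\Pi(\gamma_l-\bar\gamma)\|^2\to0$. The last quantity equals $\langle\mu_l,\gamma-\gamma_l\rangle$ for every $\gamma\in\mathcal S$. □

To replace the sequence by a single multiplier we use the time structure. For the rest of the section, $\mathcal H=L^2((0,T)\times\Gamma)$ for an arbitrary finite measure space $\Gamma$, and $\mathcal C$ is its positive cone. We assume that for every $t\in(0,T)$ and every $E\subset\Sigma\setminus\Sigma_t$ of positive measure,

$$\|\mu\|_{L^2(\Sigma_t)}\le c(t,E)\,\|\mu\|_{L^2(E)}\qquad(\mu\in\mathcal N^\perp).\tag{3.13}$$

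This hypothesis concerns only the linear system, and places no restriction on the target. Let $\mathcal M_\tau$ be the space of functions $\mu$ on $\Sigma_\tau$ for which some sequence in $\mathcal N^\perp$ converges to $\mu$ in $L^2(\Sigma_t)$ for every $t<\tau$.

**Lemma 3.2** *Assume (3.13). Let $(\hat\omega+\mu_l)_+\to\gamma$ in $\mathcal H$ with $\mu_l\in\mathcal N^\perp$, and put $\tau=\tau(\gamma)$. Then there is a unique $\mu\in\mathcal M_\tau$ with $\gamma=(\hat\omega+\mu)_+$ on $\Sigma_\tau$. A subsequence of $(\mu_l)$ converges to $\mu$ in every $L^2(\Sigma_t)$, $t<\tau$.*

PROOF: Pass to a subsequence for which $(\hat\omega+\mu_l)_+\to\gamma$ a.e. Then $\mu_l\to\gamma-\hat\omega$ a.e. on $\{\gamma>0\}$. For $t<\tau$, the set $\{\gamma>0\}\setminus\Sigma_t$ has positive measure. By Egorov's theorem it has a subset $E$ of positive measure on which the convergence is uniform, and we may take $E\subset\Sigma_{t'}$ for some $t'<\tau$. By (3.13), $(\mu_l)$ is Cauchy in $L^2(\Sigma_t)$. The limits for $t<\tau$ define the required $\mu$.

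The difference of two such multipliers vanishes on $E$. Inequality (3.13) for this $E$ extends to $\mathcal M_\tau$ by continuity, so the difference vanishes on $\Sigma_t$ for every $t<\tau$. □

**Theorem 3.3** *Assume (3.13). Let $\bar\gamma\in\mathcal S\cap\mathcal C$ and $\tau=\tau(\bar\gamma)$. Then $\bar\gamma=\mathbf P(\hat\omega;\mathcal S\cap\mathcal C)$ if and only if there is $\mu\in\mathcal M_\tau$ such that $\bar\gamma=(\hat\omega+\mu)_+$ on $\Sigma_\tau$ and*

$$\int_{\Sigma_\tau}\mu\,(\gamma-\bar\gamma)\ge\int_{\Sigma\setminus\Sigma_\tau}\hat\omega\,\gamma\qquad(\gamma\in\mathcal S\cap\mathcal C).\tag{3.14}$$

*In this case $\mu$ is determined by $\bar\gamma=(\hat\omega+\mu)_+$, and $\gamma\,(\hat\omega+\mu)_-\in L^1(\Sigma_\tau)$ for all $\gamma\in\mathcal S\cap\mathcal C$.*

PROOF: Suppose that $\bar\gamma=(\hat\omega+\mu)_+$ on $\Sigma_\tau$, and put $\xi=(\hat\omega+\mu)_-$. Since $\xi\bar\gamma=0$,

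$$\mu\,(\gamma-\bar\gamma)=(\bar\gamma-\hat\omega)(\gamma-\bar\gamma)-\xi\gamma\quad\text{on }\Sigma_\tau.$$

So the left side of (3.14) is defined in $[-\infty,\infty)$. As $\bar\gamma=0$ outside $\Sigma_\tau$, (3.14) is equivalent to

$$\int_{\Sigma_\tau}\xi\gamma\le\langle\bar\gamma-\hat\omega,\gamma-\bar\gamma\rangle\qquad(\gamma\in\mathcal S\cap\mathcal C).\tag{3.15}$$

The integrand on the left is nonnegative. Hence (3.15) implies both optimality and the asserted integrability.

Conversely, let $\bar\gamma$ be optimal. Take $\mu_l,\gamma_l$ from Theorem 3.1, and then $\mu$ and a subsequence from Lemma 3.2. The functions $\xi_l=(\hat\omega+\mu_l)_-=\gamma_l-\hat\omega-\mu_l$ satisfy $\xi_l\gamma_l=0$. By (3.12), for $\gamma\in\mathcal S\cap\mathcal C$,

$$\langle\xi_l,\gamma\rangle=\langle\gamma_l-\hat\omega,\gamma-\gamma_l\rangle-\langle\mu_l,\gamma-\gamma_l\rangle\longrightarrow\langle\bar\gamma-\hat\omega,\gamma-\bar\gamma\rangle.$$

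Since $\xi_l\gamma\ge0$ and $\xi_l\to\xi$ in each $L^2(\Sigma_t)$, $t<\tau$, this gives (3.15). Uniqueness is part of Lemma 3.2. □

## 4 DISCUSSION

We now combine the two preceding sections for (1.1). The result we import is the following: if $t<t'$ and $E\subset(t,t')\times\Gamma$ has positive measure, then

$$\|w(t)\|_{L^2(\Omega)}\le c(t,t',E)\,\|\partial_nw\|_{L^2(E)}\quad\text{whenever }w(s)=e^{(t'-s)\Delta}f,\ f\in L^2(\Omega).\tag{4.16}$$

After reversal of time this is Theorem 1.3 of the preprint [2]. For analytic $\Gamma$ it follows from [1, Theorems 2 and 3]; for an interval see also [10].

If the fluxes of a sequence of adjoint states converge in $L^2(\Sigma_t)$ for all $t<\tau$, then (4.16) shows that the states converge in $L^2(\Omega)$ at each time before $\tau$. By parabolic smoothing, the limit is an adjoint state with the limiting flux. Conversely, the flux of an adjoint state is approximated in each $L^2(\Sigma_t)$ by truncating the eigenfunction expansion. Thus

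$$\mathcal M_\tau=\{\partial_nw:\ w\text{ is an adjoint state on }[0,\tau)\},$$

and $w$ is determined by its flux. In particular, the elements of $\mathcal N^\perp$ are fluxes of adjoint states on $[0,T)$, and (4.16) gives (3.13).

**Theorem 4.1** *Let $\Omega$ be bounded and connected with $C^\infty$ boundary, and let $\hat\omega\in\mathcal H$. In (i) and (ii) assume that $\mathcal S\cap\mathcal C\ne\emptyset$ and $\omega_T\ne e^{T\Delta}\omega_0$.*

*(i) The number $\tau$ in (1.4) lies in $(0,T]$ and is the stopping time of every admissible control.*

*(ii) An admissible $\bar\gamma$ is optimal if and only if (1.5) and (1.6) hold for some adjoint state $w$ on $[0,\tau)$. For the optimal control, $w$ is uniquely determined by (1.5), and*

$$\int_{\Sigma_\tau}\gamma\,(\hat\omega+\partial_nw)_-<\infty\qquad(\gamma\in\mathcal S\cap\mathcal C).\tag{4.17}$$

*Condition (1.6) is automatic if $\partial_nw\in L^2(\Sigma_\tau)$.*

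*(iii) The set $\overline{\mathbf P(\hat\omega+\mathcal N^\perp;\mathcal C)}$ consists of $0$ and those functions $\mathbf 1_{\Sigma_\sigma}(\hat\omega+\partial_nw)_+$ which belong to $\mathcal H$, where $0<\sigma\le T$ and $w$ is an adjoint state on $[0,\sigma)$.*

In the excluded case $\omega_T=e^{T\Delta}\omega_0$, Corollary 2.3 gives $\mathcal S\cap\mathcal C=\{0\}$.

PROOF: (i) An admissible control is nonzero and has moments $a_j=e^{\lambda_jT}(\omega_T-e^{T\Delta}\omega_0,e_j)$. Apply Theorem 2.2.

(ii) Apply Theorem 3.3 with $\mu=\partial_nw$. By (i), the right side of (3.14) is zero. By (2.7),

$$\int_{\Sigma_t}\mu\,(\gamma-\bar\gamma)=(\bar u(t)-u(t),w(t))\qquad(t<\tau).$$

So, under (1.5), the limit in (1.6) exists in $[-\infty,\infty)$ and equals the left side of (3.14). This proves all but the last assertion.

For that, continue $w$ to negative times by the semigroup, and apply (2.7) to $w(\cdot-\varepsilon)$ at time $\tau$. As $u(\tau)=\bar u(\tau)$ by Corollary 2.3, we get $\int_{\Sigma_\tau}\mu(\cdot-\varepsilon)(\gamma-\bar\gamma)=0$. If $\mu\in L^2(\Sigma_\tau)$, we may let $\varepsilon\downarrow0$.

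(iii) By Lemma 3.2, every point of the closure has the stated form. The point $0$ is in the closure by Theorem 3.1, since $\mathcal N\cap\mathcal C=\{0\}$.

Now let $\gamma=\mathbf 1_{\Sigma_\sigma}(\hat\omega+\partial_nw)_+\in\mathcal H$, and put $\gamma^t=\mathbf 1_{\Sigma_t}\gamma$ for $t<\sigma$. By Corollary 2.3, any $\gamma'\in(\gamma^t+\mathcal N)\cap\mathcal C$ vanishes after $t$ and gives the same state at time $t$ as $\gamma^t$. By (2.7), $\int_{\Sigma_t}(\gamma'-\gamma^t)\partial_nw=0$, whence

$$\langle\gamma^t-\hat\omega,\gamma'-\gamma^t\rangle=\int_{\Sigma_t}\gamma'\,(\hat\omega+\partial_nw)_-\ge0.$$

So $\gamma^t$ is optimal for its own target, and it lies in the closure by Theorem 3.1. Finally, $\gamma^t\to\gamma$ as $t\uparrow\sigma$. □

By (4.17), the flux $\partial_nw$ of the optimal adjoint state is in $L^1(\Sigma_\tau)$ whenever some admissible control is bounded away from zero on $\Sigma_\tau$.

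The characterization differs from Seidman's in three ways: there is a stopping time, the adjoint state may blow up, and there is a transversality condition. We show that each is needed. In all three examples $\hat\omega=0$ and $\omega_0=0$, and the target is in $L^2(\Omega)$.

EXAMPLE (*i*): Choose $e_1>0$ and $0<\tau<T$, and let $w=-e^{\lambda_1t}e_1$. By Hopf's lemma, $\partial_nw>0$ on $\Gamma$. By Theorem 4.1(ii), the bounded control $\bar\gamma=\mathbf 1_{\Sigma_\tau}\partial_nw$ is optimal for its own target. It jumps at $t=\tau$, whereas elements of $\mathcal N^\perp$ are continuous on $[0,T)\times\Gamma$. Thus, in every domain under consideration, there is a minimum-energy control outside $\mathbf P(\mathcal N^\perp;\mathcal C)$.

EXAMPLE (*ii*): Let $X=\{\psi\in\mathcal H:0\le\psi\le1\}$, a complete metric space, and associate with $\psi\in X$ the problem with $\mathcal S=\psi+\mathcal N$. Fix any function $\rho:[0,T)\to[1,\infty)$. We claim that *for a residual set of $\psi\in X$, one has $\tau=T$ and the optimal adjoint state satisfies*

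$$\limsup_{t\uparrow T}\ \|w(t)\|_{L^2(\Omega)}/\rho(t)=\infty.$$

The sets $\{\psi\in X:\tau(\psi)\le T-1/l\}$ are closed and nowhere dense, which gives the first part. Let $A_l$ be the set of $\psi\in X$ for which there is an adjoint state $w$ on $[0,T)$ with

$$(\partial_nw)_+\in\psi+\mathcal N,\qquad\|(\partial_nw)_+\|\le l,\qquad\|w(t)\|_{L^2(\Omega)}\le l\rho(t)\quad(t<T).$$

It suffices to show that each $A_l$ is closed and nowhere dense.

By smoothing and a diagonal argument, a sequence of such states has a subsequence converging smoothly on compact subsets of $[0,T)\times\bar\Omega$. The positive parts of the fluxes then converge weakly in $\mathcal H$. As $\mathcal N$ is weakly closed, $A_l$ is closed.

Next, consider those $\psi\in X$ with $0<\tau=\tau(\psi)<T$ and $\psi\ge\varepsilon$ on $\Sigma_\tau$ for some $\varepsilon>0$. They are dense in $X$. Suppose one of them lies in $A_l$. The corresponding control $\gamma=(\partial_nw)_+$ is continuous, and by Corollary 2.3 it vanishes for $t\ge\tau$. So $\gamma$ is bounded by some $M$, and $\gamma\le\varepsilon/2$ after some time $t_1<\tau$. The controls $\psi$ and $\gamma$ give the same state $u(\tau)$. The comparison principle, applied to each of them, yields

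$$\varepsilon\big(1-e^{\tau\Delta}1\big)\le u(\tau)\le\varepsilon/2+Me^{(\tau-t_1)\Delta}1.$$

This is impossible near $\Gamma$, and the claim follows.

By (4.16) we can choose $\rho$ so that $\|w(t)\|_{L^2(\Omega)}\le\rho(t)\|\partial_nw\|_{L^2(\Sigma)}$ for all adjoint states on $[0,T)$. Hence Seidman's representation fails for a residual set of $\psi\in X$, although for these the optimal control does not stop before $T$.

EXAMPLE (*iii*): Let $\Omega=(-1,1)$. We construct a control of the form (1.5), with $\tau=T$, which is not optimal for its own target. Thus (1.6) cannot be dropped and, by Theorem 4.1(iii), *the inclusion (1.3) can be strict*. The control is a train of narrow pulses. We will spread some of their mass over the gaps without changing the target, and so violate (4.17).

Put $s=T-t$ and $r=1/s$, and let $k$ range over $\{\pi/2,3\pi/2,\dots\}$. We use controls taking the same value at both endpoints. Such a control $\nu$ lies in $\mathcal N$ exactly when $\int_0^T\nu e^{-k^2s}ds=0$ for all $k$.

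*The pulses.* By Poisson summation, for $z\in\mathbb C$,

$$\vartheta(z):=2\sqrt\pi\sum_k\cos(2kz)\,e^{-k^2s}=\sqrt r\sum_{l\in\mathbb Z}(-1)^le^{-(z-l)^2r}.$$

Define $\mu=\vartheta(0)-\vartheta(i\sqrt3/2)+\frac i2\vartheta(\frac12+i)$. The first series shows that $\mu=\sum b_ke^{-k^2s}$ with real $b_k=O(e^{2k})$. So $\mu$ is the flux of the adjoint state

$$w=-\sum_k\frac{b_k}{k\sin k}\,e^{-k^2s}\cos kx.\tag{4.18}$$

The second series gives

$$\mu=\sqrt r\,\big[1-e^{3r/4}(1-\sin r)+O(e^{-r/4})\big]\qquad(r\to\infty).\tag{4.19}$$

For $j\ge0$ let $r_j=\pi/2+2\pi j$ and $\varepsilon_j=e^{-3r_j/8}$. Let $f(r)$ be the indicator of $\bigcup_j[r_j-\varepsilon_j,r_j+\varepsilon_j]$. For large $r$, (4.19) shows that

$$\tfrac14\sqrt r\,f\le\mu_+\le2\sqrt r,$$

and that $\mu_+$ is supported in intervals $|r-r_j|\le c\varepsilon_j$. Hence $\mu_+\in\mathcal H$ and $\tau(\mu_+)=T$. Also $\int_0^T\mu_+s^{-l}ds<\infty$ for all $l$, so the terminal state of $\mu_+$ has rapidly decreasing coefficients and is smooth. We take it as $\omega_T$.

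*A function with the same moments as $f$.* The function $g_k(r)=r^{-3/2}e^{-k^2/r}$ has the Laplace transform

$$\tilde g_k(\zeta)=\frac{\sqrt\pi}{k}\,e^{-2k\sqrt\zeta}\qquad(\operatorname{Re}\zeta>0).$$

For $\operatorname{Re}\zeta<3/8$ put

$$\hat f(\zeta)=\int_0^\infty fe^{\zeta r}dr=\sum_je^{\zeta r_j}\,\frac{2\sinh(\zeta\varepsilon_j)}{\zeta}.$$

This differs from the geometric series $2\sum_je^{(\zeta-3/8)r_j}$ by a function holomorphic for $\operatorname{Re}\zeta<9/8$. So $\hat f$ continues meromorphically to that half-plane, with poles only at $3/8+i\mathbb Z$ and residue $-1/\pi$ at $3/8$.

Let $\Lambda$ be the upward line $\operatorname{Re}\zeta=1/3$, with its part $|\operatorname{Im}\zeta|\le19/20$ replaced by the other three sides of the rectangle extending to $\operatorname{Re}\zeta=1/2$. Then $\hat f$ is bounded on $\Lambda$. Laplace inversion on the line, followed by the residue theorem, gives

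$$\int_0^\infty fg_k\,dr=\frac1\pi\tilde g_k(3/8)+\frac1{2\pi i}\int_\Lambda\hat f(\zeta)\,\tilde g_k(\zeta)\,d\zeta.\tag{4.20}$$

For $\zeta\in\Lambda$, let $l(\zeta)$ be the integer nearest to $\operatorname{Im}\sqrt\zeta$ (the smaller one in case of a tie), and set $\zeta^*=(\sqrt\zeta-il(\zeta))^2$. Since $2k$ is an odd multiple of $\pi$, we have $\tilde g_k(\zeta)=(-1)^{l(\zeta)}\tilde g_k(\zeta^*)$ for all $k$. Furthermore

$$\operatorname{Re}\zeta^*\ge\max\Big\{\operatorname{Re}\zeta,\ \frac{|\zeta|+\operatorname{Re}\zeta}2-\frac14\Big\}\ge\max\Big\{\frac5{12},\ \frac{|\zeta|}2-\frac14\Big\},$$

because on $\Lambda$ either $\operatorname{Re}\zeta=1/2$, or else $|\zeta|\ge1$ and $\operatorname{Re}\zeta\ge1/3$. Consequently the function

$$f^*(r):=\frac1\pi e^{-3r/8}+\operatorname{Re}\,\frac1{2\pi i}\int_\Lambda(-1)^{l(\zeta)}\hat f(\zeta)\,e^{-\zeta^*r}d\zeta$$

satisfies $|f^*-\pi^{-1}e^{-3r/8}|\le c(1+1/r)e^{-5r/12}$ for all $r>0$. By (4.20) and Fubini's theorem, $\int f^*g_k\,dr=\int fg_k\,dr$. In the variable $s$, this says that $\nu_0:=\sqrt r\,(f^*-f)$ satisfies $\int_0^\infty\nu_0e^{-k^2s}ds=0$ for every $k$.

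*Truncation.* Fix $s_0<T$ so small that $f^*\ge e^{-3r/8}/2\pi$ and $\mu_+\ge\frac14\sqrt rf$ for $s<s_0$. Then $\nu_0\in L^2(0,s_0)$, and

$$d_k:=\int_0^{s_0}\nu_0e^{-k^2s}ds=-\int_{s_0}^\infty\nu_0e^{-k^2s}ds=O(e^{-k^2s_0}).$$

Choose an interval $J\subset(0,s_0/2)$ on which $\mu_+$ is bounded away from zero, and let $J'$ be its middle third. Let $\eta\ge0$ be an even mollifier supported in $(-|J|/3,|J|/3)$, so that $\eta_k:=\int\eta e^{-k^2s}ds\ge1$. Apply the Cauchy–Schwarz inequality, and then (4.16) for states of the form (4.18). For any finite family $(\beta_k)$ we get

$$\Big|\sum\beta_k\frac{d_k}{\eta_k}\Big|\le c\Big(\sum\beta_k^2k^{-2}e^{-k^2s_0}\Big)^{1/2}\le c\,\Big\|\sum\beta_ke^{-k^2s}\Big\|_{L^2(J')}.$$

By the Riesz theorem, some function in $L^2(J')$ has the moments $d_k/\eta_k$. Its convolution $\nu_1$ with $\eta$ is bounded, is supported in $J$, and has the moments $d_k$. Thus

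$$\gamma:=\mu_++\varepsilon\big(\mathbf 1_{\{s<s_0\}}\nu_0-\nu_1\big)\in\mu_++\mathcal N,$$

and $\gamma\ge0$ for small $\varepsilon>0$. So $\gamma$ is admissible.

Where $r$ is large and $\sin r\le0$, we have $\gamma\ge c\sqrt r\,e^{-3r/8}$ and, by (4.19), $\mu_-\ge c\sqrt r\,e^{3r/4}$. Hence $\int_0^T\gamma\mu_-\,ds=\infty$. If $\mu_+$ were optimal, its adjoint state would be (4.18) by uniqueness, and (4.17) would fail. So $\mu_+$ is not optimal.

We end with the scope of these results. Theorem 3.3 applies to any linear system with nonnegative $L^2$ controls which satisfies (3.13). The stopping time formula, and with it the description of the closure, has been proved only for Dirichlet boundary control of the heat equation in smooth domains. Condition (1.6) refers to all admissible states, and we do not know an equivalent condition in terms of $w$ alone.
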